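# Online Set Aggregation with Submodular Service Costs Has No Constant Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no online algorithm for the *Set Aggregation Problem* is constant competitive for all submodular service costs. This holds even for randomized algorithms, against an oblivious adversary, that know the service cost in advance and learn each deadline at release. We prove a lower bound of $\Omega((\log^* n)^{1/4})$, where $n$ bounds the numbers of requests and of request types. The bound holds for unweighted coverage functions and for rank functions of transversal matroids, and for deadlines as well as identical linear waiting costs. In particular, *Multi-Level Aggregation* has unbounded competitive ratio at depth two once a node may have several parents. The problem on trees remains open.

**Keywords:** online algorithms, competitive analysis, set aggregation, submodular joint replenishment, lower bounds

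## 1 Introduction

**Problem Statement:** We study the *Set Aggregation Problem* of Carrasco, Pruhs, Stein and Verschae [1]. There is a finite set of request types, and a monotone service cost function $C$ on sets of types, both known in advance. Requests arrive over time. When a request $\rho$ arrives, at its release time $r_\rho$, the algorithm learns its type and its non-decreasing waiting cost function.

The algorithm may at any time service a set of released requests, and pays $C$ of their set of types for doing so. Every request must be serviced, and pays its waiting cost at that time. The objective is the sum of all service and waiting costs.

In the *deadline version*, waiting is free but $\rho$ must be serviced in a window $[r_\rho,d_\rho]$. In the *linear version*, the waiting cost of every request is the time that it waited. A randomized algorithm is $c$-competitive if, on every fixed input, its expected cost is at most $c$ times the optimal offline cost.

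The service cost is *submodular* if $C(S)+C(S')\ge C(S\cup S')+C(S\cap S')$ for all $S,S'$. We use two special cases.

- For an *unweighted coverage function*, each type needs a nonempty set of resources, and $C(S)$ is the number of resources needed by at least one type in $S$.
- For the *rank function of a transversal matroid*, each type is adjacent to some resources, and $C(S)$ is the size of a maximum matching between $S$ and the resources.

**Most Relevant Background:** Set aggregation was introduced to understand the *Multi-Level Aggregation Problem* (MLAP) [2]. In the MLAP the types are the nodes of a weighted rooted tree, and a service pays for the union of their root paths. On trees of depth $D$ the best published ratio in terms of the depth is $2D$ [3], and whether a constant is possible on all trees is open.

For arbitrary service costs, the competitive ratio is at most logarithmic in the number of requests [1] and in the number of types [4]. The lower bound constructions in [1, 5, 6] indicate that some structure in the costs is needed to obtain a constant. Those constructions use set cover costs, in which a request may be serviced by any one of several sets. Such costs are in general not submodular.

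The classical cases with a constant ratio are all submodular. They include TCP acknowledgment [7], joint replenishment [8], trees of bounded depth [2], and concave functions of total weight [9]. Tree costs of any depth are submodular too. To our knowledge, no super-constant lower bound was known for submodular costs in this model.

**Our Results:** Carrasco et al. asked how much it matters that service costs come from a tree. The results above suggest two sharper questions:

- Is submodularity enough for a constant competitive ratio?
- If not, is it enough that, as in a tree, each request needs a fixed set of resources, each of which is paid for once per service?

We answer both in the negative. Let $\log^* n$ be the number of times that $\log_2$ must be applied to $n$ to reach a value of at most 1. In Sections 2 and 3 we prove a lower bound of $\Omega((\log^* n)^{1/4})$ for the deadline version with unweighted coverage costs. It holds even for algorithms that may service requests fractionally, so it is not caused by rounding. In Section 4 we transfer the bound for randomized algorithms to transversal matroids and to the linear version.

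A coverage function is the analogue of a tree cost for a directed acyclic graph of depth two. Below a free root, place a node of cost 1 for each resource. Below these, place a free node for each type, whose parents are the resources that it needs. Servicing a node requires paying for all of its ancestors. So the ratio is at most 4 on trees of depth two [3], but is unbounded on such graphs.

Intuitively, our instance consists of many *sites*. Each site has $k$ heavy resources and $k^2$ *tracks*, and each track has one light resource. In each of $k^2$ rounds, every track joins one request. That request is shared by all sites whose track has the same plan for the future.

With probability $1-1/k$ the plan succeeds. Then these tracks all end at a common time, when the request can be serviced at no extra cost. Otherwise each site switches to a replacement plan of its own. The offline schedule services the failed requests at their release, which is the same time for all tracks of a site.

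An online algorithm that services requests before learning their fate overpays for light resources by a factor of about $k$. One that waits is left with about $k^3$ failed requests per site, and must service many of them together. We choose the times so that this is impossible. Any service time assigned to a request falls, for almost all sites sharing it, next to one of the times in its own plan. The failed plans of a site are disjoint, so their requests are serviced at different times.

To choose the times we build on Jakobsen's random increasing sequences with indistinguishable subsequences [10, 11]. The stepping-up operation in Lemma 5 is his. Used directly, his sequences would need a tower of exponentials whose height is exponential in $k^2$. We interleave the operation with a refinement step, which reduces the height to $O(k^4)$.

Two caveats are in order. Our lower bound grows extremely slowly, and is far from the logarithmic upper bounds. It also gives no lower bound for trees. What it shows is that a constant competitive algorithm for the MLAP would have to use more about trees than submodularity or coverage structure.

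**Further Background:** For the MLAP with deadlines, ratios of $O(D)$ and $D$ were obtained in [12] and [13]. For general waiting costs, $O(D^2)$ was obtained in [14] before the bound of [3]. The offline problem with submodular costs was introduced in inventory theory [15], where a doubly logarithmic approximation is known [16].

Nearby online models behave differently. If waiting costs are not revealed in advance, the ratio is already polynomial for joint replenishment (see [17]). If each service pays only for its longest wait, the ratio is 2 for all monotone subadditive costs [18]. If service costs may change unpredictably over time, no bounded ratio is possible [19]. The hardness of agreeing on a point between given numbers also underlies the $\log^*$ lower bound for the interior point problem in differential privacy [20].

## 2 The Lower Bound

We consider the deadline version with unweighted coverage costs. All release times and deadlines will be positive integers.

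A *fractional* online algorithm chooses, at each integer time $t$, an amount $y_\rho(t)\ge 0$ for each request $\rho$. The choice depends only on the requests released by time $t$. The amounts must vanish outside $[r_\rho,d_\rho]$ and satisfy $\sum_t y_\rho(t)=1$. At time $t$ each resource costs the maximum of $y_\rho(t)$ over the requests that need it.

Every randomized algorithm gives a fractional one whose cost is at most its expected cost. Indeed, let $y_\rho(t)$ be the probability that $\rho$ is first serviced during $[t,t+1)$. So it suffices to consider fractional algorithms.

**Instance Construction** Fix an integer $k\ge2$ and let $G=k^2$. Take $G$ complete binary trees of depth $G$, which we call *tracks*. The *level* of a node is its depth. Two nodes are *incomparable* if neither is an ancestor of the other.

We first define a linearly ordered set $P$ of symbols, called *marks*. For a node $v$ of level $i\ge 1$ and each $j\in\{i,\dots,G\}$, define a list of marks

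$$
L_j(v)=\begin{cases}
\alpha_j(v),\ s(v),\ \beta_j(v) & \text{if } j=i,\\[2pt]
\alpha_j(v),\ L_j(v'),\ L_j(v''),\ \beta_j(v) & \text{if } j>i,
\end{cases}
$$

where $v'$ and $v''$ are the left and right children of $v$. One can think of $\alpha_j(v)$ and $\beta_j(v)$ as opening and closing brackets. *Round $j$* consists of a mark $r_j$, followed by the lists $L_j(v)$ of all nodes $v$ of level 1, in a fixed order. The set $P$ is the concatenation of rounds $1,\dots,G$.

For a node $v$ of level $i\ge1$, let $I(v)$ be the set of marks lying strictly between $\alpha_j(v)$ and $\beta_j(v)$ for some $j\ge i$. Let $V(v)=\{r_i\}\cup I(v)$. Three properties are immediate.

- **(P1)** If $w$ is $v$ or a descendant of $v$, then $s(w)\in I(w)\subseteq I(v)$.
- **(P2)** If $v$ and $w$ are incomparable, then no list $L_j(v)$ shares a mark with any list $L_{j'}(w)$.
- **(P3)** For $i\le j<G$, no mark of $V(v)$ lies between $\beta_j(v)$ and $\alpha_{j+1}(v)$, inclusive.

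A *calendar* is a strictly increasing map $x$ from $P$ to the positive integers. For $A\subseteq P$, let $x(A)$ be the increasing tuple of the times of the marks in $A$. Given a finite multiset $X$ of calendars and two sets $A,B$ of equal size, let $\operatorname{dist}_X(A,B)$ be the total variation distance between $x(A)$ and $x(B)$, for $x$ uniform in $X$.

The next lemma, proved in Section 3, says that the times in $V(v)$ do not help to tell the two ends of a gap apart.

**Lemma 1.** *Let $\delta=1/(kG^22^G)$. There is a finite multiset $X$ of calendars such that, for every node $v$ of level $i\ge1$ and every $j$ with $i\le j<G$,*

$$
\operatorname{dist}_X\big(V(v)\cup\{\beta_j(v)\},\ V(v)\cup\{\alpha_{j+1}(v)\}\big)\le\delta .
$$

*Moreover, $|X|$ and all times used are at most some $N$ with $\log^*N=O(k^4)$.*

We call the members of $X$ *sites*, treating copies of a calendar as different sites. Each site has $k$ *heavy* resources, and one *light* resource for each track. The types are all nonempty sets of resources. The cost of a service is the number of resources that it needs.

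**Adversarial Strategy** The input is random and does not depend on the algorithm. The *label* of a site $x$ at a non-root node $v$ is the pair $(v,x(I(v)))$. For each label that occurs at a left child we toss an independent coin, which *fails* with probability $1/k$. Sites with the same label share the coin. The *time* of the coin is $x(s(v))$, which is determined by the label.

Each site walks down each track, starting at the root and taking one step per round. In round $i$, the left child $v$ of its current node is its *candidate*. If the coin of its label at $v$ does not fail, the site moves to $v$. Otherwise it moves to the sibling of $v$, and we call $v$ a *failed candidate* of the site.

A site $x$ with candidate $v$ *joins* the request with the name $(v,x(V(v)))$. The input contains one request for each name joined by at least one site. If $v$ has level $i$, this request is as follows.

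- Its release time is $x(r_i)$.
- Its deadline is the largest entry of $x(I(v))$.
- It needs, from every site that joined it, the $k$ heavy resources and the light resource of the track of $v$.

The release time and the deadline depend only on the name, so the request is well defined.

**Lemma 2.** *For every $t$, the names of the requests released by time $t$, and the sites that join them, are determined by the coins whose time is less than $t$.*

*Proof.* The candidates of $x$ in round $i$ depend only on the coins of its candidates $w$ in earlier rounds. Each mark $s(w)$ precedes $r_i$. So these coins have time less than $x(r_i)$, which is the release time of every request that $x$ joins in round $i$. ∎

In particular, whether $v$ is a candidate of $x$ is independent of the coin of $x$ at $v$. So each of the $G^2$ candidates of a site fails with probability $1/k$.

**Competitiveness Analysis** We start with the offline cost.

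**Lemma 3.** *The expected optimal cost is at most $(3k^3+k^2)|X|$.*

*Proof.* All sites that join a request have the same label at its node $v$, and hence the same coin there. If this coin fails, we service the request at its release time.

Otherwise all of these sites move to $v$. By (P1) they have the same labels at all descendants of $v$. So they see the same coins from then on, reach the same leaf $z$, and agree on the time $x(s(z))$. This time lies in the window of the request, because $s(z)\in I(v)$. We service the request at that time.

Now fix a site $x$. Its heavy resources are used only at the $G$ times $x(r_i)$ and at one leaf time per track. They therefore cost at most $2kG=2k^3$. The light resource of a track is used at the leaf time of that track, and once for each failed candidate in that track. So the light resources cost at most $G+G^2/k=k^2+k^3$ in expectation. ∎

**Lemma 4.** *Every fractional online algorithm has expected cost at least $(k^4-1)|X|$.*

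*Proof.* First fix the outcomes of all coins. This fixes the input and all of the amounts $y_\rho(t)$.

Let $x$ be a site and let $v$ be a left child of level $i$, not necessarily a candidate of $x$. Put $y_{x,v}(t)=y_\rho(t)$ if the input has a request $\rho$ named $(v,x(V(v)))$, and $y_{x,v}(t)=0$ otherwise. The key point is that, for fixed $v$, the function $y_{x,v}$ depends on $x$ only through $x(V(v))$. Define

$$
\operatorname{early}(x,v)=\sum_{t<x(s(v))}y_{x,v}(t),
\qquad
\operatorname{stray}(x,v)=\sum_{j=i}^{G-1}\ \ \sum_{x(\beta_j(v))\le t<x(\alpha_{j+1}(v))}y_{x,v}(t).
$$

*Stray service is rare.* Fix $v$ and $j$. By (P3), the marks $\beta_j(v)$ and $\alpha_{j+1}(v)$ take the same position when inserted into $V(v)$. Define a function $F$ on tuples of length $|V(v)|+1$ as follows. It removes the entry $\tau$ in this position, and reads the remaining entries, together with $v$, as a name. It returns the amount of the request with that name that is serviced at times $t\ge\tau$, or 0 if there is no such request.

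Then $F$ has values in $[0,1]$, and the $j$-th term of $\operatorname{stray}(x,v)$ equals

$$
F\big(x(V(v)\cup\{\beta_j(v)\})\big)-F\big(x(V(v)\cup\{\alpha_{j+1}(v)\})\big).
$$

By Lemma 1, the average of this difference over $x\in X$ is at most $\delta$. There are at most $G^22^G$ pairs $(v,j)$ with $v$ a left child. So, for every outcome of the coins,

$$
\sum_{x\in X}\ \sum_{v \text{ left child}}\operatorname{stray}(x,v)\ \le\ G^22^G\delta\,|X|\ =\ |X|/k. \tag{1}
$$

*Light resources.* Let $v$ be the candidate of $x$ in round $i$ of some track. The early part of its request is serviced during $[x(r_i),x(s(v)))$. These intervals are disjoint for different rounds. So the light resources of $x$ cost at least the sum of $\operatorname{early}(x,v)$ over all candidates $v$ of $x$.

*Heavy resources.* Call the union of the intervals $[x(\alpha_j(v)),x(\beta_j(v)))$, for $i\le j\le G$, the *territory* of $v$ at $x$. Suppose that $v$ is a candidate of $x$. Its request is fully serviced before time $x(\beta_G(v))$. Any service that is neither early nor stray takes place in the territory. So the amount serviced in the territory is at least

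$$
1-\operatorname{early}(x,v)-\operatorname{stray}(x,v).
$$

The failed candidates of $x$ are pairwise incomparable, since after a failure at $v$ the walk continues from the sibling of $v$. By (P2) their territories are disjoint. Hence each heavy resource of $x$ costs at least the sum of the displayed quantity over the failed candidates of $x$.

*Adding up.* Let $a(x,v)$ indicate that $v$ is a candidate of $x$. Let $f(x,v)$ indicate that the coin of $x$ at $v$ fails. Summing the two bounds over all sites and using (1), the algorithm pays at least

$$
\sum_{x\in X}\ \sum_{v\text{ left child}} a(x,v)\Big(\operatorname{early}(x,v)+k\,f(x,v)\big(1-\operatorname{early}(x,v)\big)\Big)\ -\ |X|. \tag{2}
$$

Now take the expectation over the coins. The algorithm is online, so by Lemma 2 both $a(x,v)$ and $\operatorname{early}(x,v)$ are determined by the coins whose time is less than $x(s(v))$. The coin that determines $f(x,v)$ has time exactly $x(s(v))$, so it is independent of them.

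Since $\mathbb E[kf(x,v)]=1$, each term of the sum in (2) has expectation $\mathbb E[a(x,v)]$. Every site has exactly $G^2=k^4$ candidates, and the lemma follows. ∎

By Lemmas 3 and 4, the competitive ratio is at least $(k^4-1)/(4k^3)\ge k/5$. The instance has $(k+G)|X|$ resources, exponentially many types in that number, and at most $G^2|X|$ requests. By Lemma 1, each of these numbers has $\log^*$ equal to $O(k^4)$.

Allowing an additive constant in the definition of competitiveness does not help, even if it depends on $C$. We can repeat the input many times, with fresh coins and in disjoint periods of time. Lemma 3 then applies to each copy, and so does Lemma 4 after conditioning on the earlier copies.

**Theorem 1.** *For every integer $k\ge2$ there is an unweighted coverage function for which every randomized or fractional online algorithm for the deadline version of set aggregation has competitive ratio at least $k/5$. With at most $n$ resources, $n$ types and $n$ requests, the competitive ratio is $\Omega((\log^*n)^{1/4})$.*

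## 3 The Calendars

This section proves Lemma 1. Subsection 3.1 states the stepping-up operation. Subsection 3.2 uses it to build the calendars one level at a time, and Subsection 3.3 bounds their distances and their size.

### 3.1 Stepping Up

**Definition 1.** *A* timing *of a finite ordered set $Q$ is a nonempty finite multiset $X$ of strictly increasing maps from $Q$ to the positive integers. Its* size *is the maximum of $|X|$ and the largest value taken.*

We define $\operatorname{dist}_X$ as in Section 2, with distance 0 between empty sets. For a nonempty set $A\subseteq Q$, let $A^-$ be $A$ without its first element.

**Lemma 5 (after Jakobsen [10]).** *Let $Y$ be a timing of $Q$ of size at most $N$, and let $b\ge2$ be an integer. There is a timing $X$ of $Q$, of size at most $N\,b^{(N+1)(|Q|+1)}$, such that for all nonempty $A,B\subseteq Q$ of equal size,*

$$
\operatorname{dist}_X(A,B)\le \operatorname{dist}_Y(A^-,B^-)+4|Q|/b .
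$$

The proof is in Section A. We say that $X$ is obtained from $Y$ by *stepping up*. If $\eta\ge 4|Q|/b$, the lemma has two consequences.

- **(S1)** Stepping up increases any distance by at most $\eta$. This is because deleting the first coordinate of two tuples cannot increase their distance.
- **(S2)** After stepping up $m$ times, any two sets of the same size, if that size is at most $m$, have distance at most $m\eta$. This follows by induction on $m$.

The sets $V(v)$ can be exponentially large in $G$, so (S2) alone would require exponentially many steps. We instead apply (S2) at a stage when each list inside the brackets of $v$ is still a single mark.

### 3.2 Calendar Design

We define ordered sets $P_0,\dots,P_G$. The set $P_0$ contains, for $j=1,\dots,G$ in turn, the mark $r_j$ followed by one *placeholder* $p_j(u)$ for each root $u$.

To obtain $P_i$ from $P_{i-1}$, consider each node $u$ of level $i-1$, with children $v$ and $w$. For every $j\ge i$, replace $p_j(u)$ by the six marks

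$$
\alpha_j(v),\ p_j(v),\ \beta_j(v),\ \alpha_j(w),\ p_j(w),\ \beta_j(w).
$$

For a node $v$ of level $i$, the placeholder $p_i(v)$ is never replaced, and we identify it with $s(v)$. Then $P_G=P$, with the level 1 nodes ordered by track.

Let $\eta=\delta/(G(G+2))$ and $b=\lceil4|P|/\eta\rceil$. We start with the timing of $P_0$ that consists of the single map numbering its marks $1,2,3,\dots$. For $i=1,\dots,G$, *stage $i$* performs the following two operations.

1. *Split.* Turn each map $x$ on $P_{i-1}$ into a map on $P_i$. A mark $q$ that is kept gets the time $6x(q)$. The six marks that replace a placeholder $q$ get the times $6x(q),\dots,6x(q)+5$.
2. *Hide.* Step up $G+2$ times, with parameter $b$.

The multiset $X$ is the timing of $P$ obtained after stage $G$.

### 3.3 Calendar Analysis

Fix a node $v$ of level $i\ge1$ and a round $j$ with $i\le j<G$. For $h\ge i$, let $V_h$ consist of $r_i$ and the marks of $P_h$ that lie strictly between $\alpha_{j'}(v)$ and $\beta_{j'}(v)$ for some $j'\ge i$. Put

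$$
A_h=V_h\cup\{\beta_j(v)\},\qquad B_h=V_h\cup\{\alpha_{j+1}(v)\}.
$$

Since $V_G=V(v)$, we need to show that $A_G$ and $B_G$ have distance at most $\delta$ at the end.

The set $V_i$ consists only of $r_i$ and $p_i(v),\dots,p_G(v)$. So $A_i$ and $B_i$ have equal size, which is at most $G+2$. By (S2), their distance after stage $i$ is at most $(G+2)\eta$.

Now consider a later stage $h$. After the split, the tuple of times of $A_h$ is a fixed function of the previous tuple of times of $A_{h-1}$. This function multiplies every entry by 6, and expands each entry of a replaced placeholder into six consecutive integers.

The same function maps the tuple of $B_{h-1}$ to the tuple of $B_h$. Indeed, $A_{h-1}$ and $B_{h-1}$ differ in one mark, which has the same position in both and is not a placeholder. So the split does not increase the distance. By (S1), the rest of the stage increases it by at most $(G+2)\eta$. The final distance is therefore at most $G(G+2)\eta=\delta$.

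It remains to bound the size. Let $N_0=\max\{b,\,|P|+1,\,20\}$, which is $2^{O(G)}$. The initial timing has size at most $N_0$. Suppose the current size is at most $N$, where $N\ge N_0$. After a split it is at most $6N+5$, and after stepping up once it is at most $N^{N^2+N+1}$. Both are at most $2^{2^N}$.

There are $G(G+3)$ splits and steps in all. So the final size has $\log^*$ at most $\log^*N_0+2G(G+3)=O(k^4)$. This proves Lemma 1. ∎

## 4 Matroids and Linear Waiting Costs

We now transfer the lower bound by two online reductions, both proved in Section A.

The first replaces a request by one piece for each resource that it needs. Consider a request of Section 2 that is joined in round $i$ and needs the set $A$ of resources. Replace it by $|A|$ requests with the same window, of types $(A,i,1),\dots,(A,i,|A|)$. Each of these types is adjacent to all resources in $A$. Let $C'$ be the rank function of the resulting transversal matroid.

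**Lemma 6.** *This transformation does not increase the optimal cost. Any online algorithm for the transformed inputs, with service cost $C'$, gives an online algorithm for the original inputs whose cost is no larger.*

The second reduction stretches time exponentially, so that a batch of requests with linear waiting costs acts like one request with a deadline.

**Lemma 7.** *Let $C$ be a monotone integer-valued service cost with maximum value $W\ge1$. Consider deadline inputs with at most $m$ requests and with all times in $\{1,\dots,T\}$. They can be transformed into inputs for the linear version, with the same $C$ and at most $m(2Wm)^T$ requests, so that the optimal cost increases by at most 1. Any online algorithm for the transformed inputs gives an online algorithm for the original inputs whose cost is no larger.*

Apply either reduction, or both in this order, to the distribution of Section 2. By Lemma 4, every randomized algorithm still has expected cost at least $(k^4-1)|X|$. By Lemma 3, the expected optimal cost is at most $(3k^3+k^2)|X|+1\le4k^3|X|$. The numbers of types and requests grow by a bounded number of exponentials of the previous parameters, so their $\log^*$ is still $O(k^4)$.

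**Theorem 2.** *With at most $n$ types and $n$ requests, every randomized online algorithm for set aggregation has competitive ratio $\Omega((\log^*n)^{1/4})$. This holds both for unweighted coverage functions and for rank functions of transversal matroids, and in each case both for the deadline version and for the linear version.*

## 5 Conclusion

Submodularity does not suffice for a constant competitive ratio in online set aggregation. The true growth rate is open, and we have no reason to believe that our lower bound is tight.

Our construction needs each request to use resources of many sites, whose other requests are unrelated. In a tree this cannot happen: if two resources are needed by a common request, then every request that needs the lower one also needs the upper one. It would be interesting to know whether this nesting is enough for a constant ratio, which is the open question for the MLAP. It would also be interesting to know the ratio for coverage costs in which each request needs a bounded number of resources.

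## A Detailed Proofs

This appendix contains the proofs deferred from Sections 3 and 4.

**Proof of Lemma 5.** Draw $e$ uniformly from $Y$. Given $e$, draw the following independent variables:

- $U_0$, uniform on $\{1,\dots,b^{N+1}\}$;
- $U_q$ for each $q\in Q$, uniform on $\{1,\dots,b^{e(q)}\}$.

Define the strictly increasing map

$$
x(q)=U_0+\sum_{q'\le q}U_{q'} .
$$

Each of these variables can be obtained from a uniform element of a set of size $b^{N+1}$, because $e(q)\le N$. So $x$ is uniform on a multiset $X$ with $|Y|\,b^{(N+1)(|Q|+1)}$ members. Its values are at most $2b^{N+1}$, which gives the size bound.

Let $A=\{q_1<\dots<q_\ell\}$, and condition on $e$. The tuple $x(A)$ is determined by $x(q_1)$ and the differences $x(q_h)-x(q_{h-1})$ for $2\le h\le\ell$. These quantities are independent, since they are sums of disjoint sets of variables.

Because $e$ is strictly increasing and $b\ge2$, the time $x(q_1)$ equals $U_0$ plus an independent shift of at most $2b^N$. Likewise, $x(q_h)-x(q_{h-1})$ equals $U_{q_h}$ plus an independent shift of at most $2b^{e(q_h)-1}$. Adding an independent integer from $[0,\sigma]$ to a uniform variable on $\{1,\dots,L\}$ changes its distribution by at most $\sigma/L$ in total variation. So each of our $\ell$ quantities is within distance $2/b$ of the corresponding uniform variable.

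Hence $x(A)$ is within distance $2\ell/b$ of the output of the following procedure. Given the tuple $e(A^-)=(e_2,\dots,e_\ell)$, draw independent uniform integers from ranges of lengths $b^{N+1},b^{e_2},\dots,b^{e_\ell}$, each starting at 1, and output their partial sums. This remains true after averaging over $e$.

The procedure is the same for $B$. So its outputs for $A$ and for $B$ are within distance $\operatorname{dist}_Y(A^-,B^-)$. The triangle inequality and $\ell\le|Q|$ complete the proof. ∎

**Proof of Lemma 6.** Offline, we service all pieces of a request at the time when the request was serviced. A matching is no larger than the number of adjacent resources, so the cost does not increase.

For the online claim, note that a site joins only one request per track and round. So no two requests of an input share the pair $(A,i)$, and different pieces have different types.

Simulate the given algorithm. Suppose that it services a set $S$ of pieces. By König's theorem there are a set $Z$ of resources and a subset $S'\subseteq S$ such that

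$$
|Z|+|S'|=C'(S),
$$

and every piece in $S\setminus S'$ has all of its adjacent resources in $Z$. We service every pending original request whose resources all lie in $Z$. This costs at most $|Z|$. We also give one unit of credit to each piece in $S'$.

Suppose an original request with resource set $A$ is still pending after its last piece has been serviced. Then all $|A|$ of its pieces have received credit. We service it immediately on its own, and the credit pays for this. Thus every deadline is met, and our total cost is at most that of the simulated algorithm. ∎

**Proof of Lemma 7.** Let $\Lambda=2Wm$ and $\theta(t)=2W\Lambda^{t-T-1}$. Replace a request with window $[r,d]$ by a batch of $\Lambda^{T-d}$ requests of the same type, all released at time $\theta(r)$. This gives at most $m\Lambda^T$ requests.

Some optimal deadline schedule uses only integer times, since rounding service times down preserves feasibility. Perform its services of time $t$ at time $\theta(t)$. The service cost is unchanged. Each batch has waiting cost at most

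$$
\Lambda^{T-d}\,\theta(d)=2W/\Lambda=1/m .
$$

So the optimal cost increases by at most 1.

Now take an online algorithm for the linear version. At integer time $t$, we simulate it through the interval $[\theta(t),\theta(t+1))$. This is possible because nothing is released in the interior of that interval. For each set of types that it services, we service all of our pending requests of those types, at no greater cost.

If a request with deadline $t$ is still pending after this, we service it on its own, at cost at most $W$. In that case the simulated algorithm has kept its whole batch waiting from time $\theta(t)$ or earlier until time $\theta(t+1)$. It has therefore paid at least

$$
\Lambda^{T-t}\big(\theta(t+1)-\theta(t)\big)\ \ge\ \Lambda^{T-t}\,\theta(t+1)/2\ =\ W
$$

in waiting cost for that batch. Each batch is charged at most once, so our total cost is at most that of the simulated algorithm. ∎
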